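\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hs}{\mathbb{H}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\hsop}{\mathcal{S}^{\mathrm{s}}_2(\hs)}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{An elementary proof of the intrinsic-dimension empirical Bernstein inequality for bounded self-adjoint operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Empirical Bernstein inequalities turn a sample of bounded random operators into a computable confidence set for their mean. Martinez-Taboada and Ramdas recently obtained such inequalities with the intrinsic dimension in place of the ambient one. Their proof uses Lieb's concavity theorem, the trace Jensen inequality, the monotonicity of the operator logarithm, and a limiting argument from matrices to operators. We prove their empirical Bennett and Bernstein inequalities, and the asymptotic sharpness of the latter, with the same statistics and constants and with none of these tools. In their place we use one Cauchy--Schwarz bound on the expected trace of a product of independent operators, proved directly in any separable Hilbert space. Summing this bound gives the power series from the scalar proof of Bennett's inequality.
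\end{abstract}

\section{Introduction}

Covariance operators, kernel operators, and many other objects in statistics are estimated by averaging independent self-adjoint observations. The error is governed by the fluctuations of
\begin{align*}
    S_n := \sum_{i=1}^n X_i
\end{align*}
in operator norm. Bernstein's inequality describes these fluctuations in terms of the variance operator $\Sigma$, which the statistician rarely knows. A usable bound has to be computed from the sample, and it should stay finite when the underlying space has infinite dimension.

Martinez-Taboada and Ramdas \cite{mr-empirical} met both requirements. For bounded Hilbert--Schmidt observations with a common mean and variance, they constructed an observable $(1-\delta)$-confidence radius that is asymptotically equal to
\begin{align*}
    \sqrt{\frac{2\|\Sigma\|}{n}\log\left(\frac{2}{\delta}\,\frac{\tr(\Sigma)}{\|\Sigma\|}\right)}.
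\end{align*}
Their proof goes through two master theorems, one for the mean and one for the variance. Both rest on Lieb's concavity theorem \cite{lieb} and the trace Jensen inequality. These are applied to finite-rank compressions, after which the moment generating functions, their logarithms, and a submartingale property must all be passed to the limit \cite[Appendix E]{mr-empirical}.

We take a more direct route and expand the powers of the centered sum. In each resulting product, the first and last occurrences of a summand cost one standard deviation each, and every other occurrence costs the uniform norm bound. This is also the accounting in the scalar proof of Bennett's inequality. The trace enters only at the two ends of the product, where it costs a single factor of the intrinsic dimension. Our contributions are the following.
\begin{itemize}
    \item We prove this bound on products by Cauchy--Schwarz (Lemma~\ref{lem:product}) and sum it to obtain an oracle Bennett inequality (Theorem~\ref{thm:oracle}). No operator exponential, operator logarithm, or finite-rank approximation appears. In particular, we use neither Lieb's theorem nor the Golden--Thompson inequality.
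    \item This one oracle inequality controls both the mean and the variance. It yields the main results of \cite{mr-empirical}, Theorems 5.4--5.6 there, at full strength (Theorems~\ref{thm:bennett}--\ref{thm:sharp} here). The constants, the maximum over partial sums, infinite dimension, and non-identically distributed observations are all retained.
\end{itemize}

\section{Related work}

\textbf{Operator-valued concentration inequalities.} The standard matrix tail bounds come from the Golden--Thompson inequality \cite{aw,oliveira} or from Lieb's theorem \cite{tropp12}. Intrinsic-dimension versions were developed in \cite{hkz,minsker,tropp15}. The oracle inequality with prefactor $2\tr(\Sigma)/\|\Sigma\|$ is due to Martinez-Taboada and Ramdas \cite{mr-oracle}, again by Lieb's theorem and finite-rank approximation. From that paper we borrow the combination of the hyperbolic cosine with Doob's inequality, and the idea of keeping the constant term outside the trace. The hyperbolic cosine of a norm was used earlier by Pinelis \cite{pinelis}. Exchangeable pairs \cite{mackey} and symmetrization \cite{tropp16} also avoid Lieb's theorem, but the bounds for independent sums in those works involve the ambient dimension and larger constants.

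\textbf{Moment methods.} Comparing operator moments with scalar moments term by term is the approach of Buchholz \cite{buchholz} to the noncommutative Khintchine inequality. Closest in mechanism to Lemma~\ref{lem:product} is the noncommutative Cauchy--Schwarz inequality of Bordenave and Collins \cite[Section 4]{bc}, which bounds sums of operator products by tracking where each index opens and closes. Our lemma can be viewed as a probabilistic, traced relative of it. Bandeira et al.\ \cite{fock} treat a Gaussian matrix as a multiplication operator and split it into creation and annihilation parts, and they announce Bernstein-type bounds by related methods. The operators $Y_iP_i$ and $P_iY_i$ below play the roles of those two parts. What we add is the observation that an estimate of this kind gives the exact Bennett exponent and the intrinsic-dimension prefactor together.

\textbf{Empirical Bernstein inequalities.} The scalar inequalities originate in \cite{ams,mp}, and Wang and Ramdas \cite{wr} gave matrix versions that depend on the ambient dimension. The statements in Section~\ref{sec:empirical}, the paired estimators, and the allocation of error probabilities all come from \cite{mr-empirical}, whose proof is the only earlier one we know. To substitute estimates into the oracle bound, we use the $p$-value argument of Berger and Boos \cite{bb}.

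\section{Background}

\subsection{Operator theory}

Let $\hs$ be a real or complex separable Hilbert space with orthonormal basis $(e_j)$. We write $\|A\|$ for the operator norm, $\preceq$ for the Loewner order, and $\tr(A)=\sum_j\langle e_j,Ae_j\rangle$. The space $\hsop$ consists of the self-adjoint operators with $\|A\|_{\HS}^2=\tr(A^2)<\infty$, and expectations in it are Bochner integrals. For positive $A,A'\in\hsop$, we use the elementary facts
\begin{align}\label{eq:facts}
    \|A\|\leq\tr(A),\qquad 0\leq\tr(AA')\leq\|A\|\tr(A'),\qquad \|A-A'\|\leq\|A\|\vee\|A'\|.
\end{align}
The first gives $\|A\|^p=\|A^p\|\leq\tr(A^p)$ for every $A\in\hsop$ and every even $p\geq2$.

\subsection{Scalar Bennett and Bernstein inequalities}

For $v,b>0$ and $r\geq0$, the Bennett exponent is
\begin{align*}
    H_{v,b}(r):=\frac{v}{b^2}\,h\left(\frac{br}{v}\right),\qquad h(u):=(1+u)\log(1+u)-u.
\end{align*}
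A Bennett bound implies a Bernstein bound through the standard estimate
\begin{align}\label{eq:inversion}
    H_{v,b}\left(\sqrt{2vL}+\frac{bL}{3}\right)\geq L,\qquad L\geq0.
\end{align}
For $\mathbf z\in[0,a]^N$ with $N\geq2$, and for $\delta\in(0,1)$, define
\begin{align*}
    \varsigma^2(\mathbf z)&:=\frac{1}{N(N-1)}\sum_{i<j}(z_i-z_j)^2,\\
    U(\mathbf z;a,\delta)&:=\frac1N\sum_{i=1}^Nz_i+\varsigma(\mathbf z)\sqrt{\frac{2\log(2/\delta)}{N}}+\frac{7a\log(2/\delta)}{3(N-1)}.
\end{align*}
The statistics of \cite{mr-empirical} are built from this scalar upper confidence bound.

\begin{theorem}[Maurer and Pontil {\cite[Theorem 11]{mp}}]\label{thm:mp}
    If $Z_1,\ldots,Z_N$ are independent with values in $[0,a]$, then $N^{-1}\sum_i\E Z_i\leq U(\mathbf Z;a,\delta)$ with probability at least $1-\delta$.
\end{theorem}

Both~\eqref{eq:inversion} and Theorem~\ref{thm:mp} are known scalar results that \cite{mr-empirical} also uses. Appendix~\ref{app:auxiliary} gives short proofs of them, so that our whole argument rests on textbook probability.

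\section{Oracle concentration inequalities}

In this section the variance parameters are known. We leave some freedom in their choice, so that the same inequality can later be applied to the observations and to their paired squares.

\begin{assumption}\label{ass:oracle}
    The random operators $Y_1,\ldots,Y_n\in\hsop$ are independent, and there are constants $b>0$, $\rho\geq1$, and $v_1,\ldots,v_n>0$ such that
    \begin{align*}
        \E Y_i=0,\qquad \|Y_i\|\leq b\ \text{ a.s.},\qquad \|\E Y_i^2\|\leq v_i,\qquad \E\tr(Y_i^2)\leq\rho v_i.
    \end{align*}
\end{assumption}

If $Y_i$ were a scalar, $|\E Y_i^k|$ would be at most $m_i(k)$, where
\begin{align*}
    m_i(0):=1,\qquad m_i(1):=0,\qquad m_i(k):=v_ib^{k-2}\quad(k\geq2).
\end{align*}
By independence, these bounds would multiply. The next lemma, proved in Appendix~\ref{proof:product}, says that they still multiply for operators, in whatever order the factors appear.

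\begin{lemma}[Mixed moments]\label{lem:product}
    Under Assumption~\ref{ass:oracle}, let $p\geq2$ and suppose that each index $i$ occurs $k_i$ times in $(i_1,\ldots,i_p)\in\{1,\ldots,n\}^p$. Then
    \begin{align*}
        \left|\E\tr(Y_{i_1}\cdots Y_{i_p})\right|\leq\rho\prod_{i=1}^nm_i(k_i).
    \end{align*}
\end{lemma}

To see the idea, let $P_i$ denote integration over $Y_i$ alone. Inside an expectation, we may replace
\begin{align*}
    Y_1\,Y_2\,Y_1\,Y_1\,Y_2\qquad\text{by}\qquad(P_1Y_1)\,(P_2Y_2)\,Y_1\,(Y_1P_1)\,(Y_2P_2).
\end{align*}
Acting on square-integrable random vectors, $P_iY_i$ and $Y_iP_i$ have norm at most $\sqrt{v_i}$. The product on the right therefore has norm at most $v_1b\cdot v_2=m_1(3)m_2(2)$.

Summing Lemma~\ref{lem:product} over all products gives the only operator concentration inequality that we need. Its proof is in Appendix~\ref{proof:oracle}.

\begin{theorem}[Operator-valued Bennett inequality]\label{thm:oracle}
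    Under Assumption~\ref{ass:oracle}, let $v:=\sum_iv_i$. For all $r\geq0$,
    \begin{align*}
        \Pb\left(\max_{k\leq n}\|Y_1+\cdots+Y_k\|\geq r\right)\leq2\rho\exp\left(-H_{v,b}(r)\right).
    \end{align*}
\end{theorem}

The oracle inequality of \cite{mr-oracle} is more general, since it asks only that $v\geq\|\sum_i\E Y_i^2\|$, whereas here $v\geq\sum_i\|\E Y_i^2\|$. This makes no difference to the empirical inequalities. The observations there have a common variance, so the two quantities agree, and their paired squares are controlled through the trace, which is additive.

\section{Empirical concentration inequalities}\label{sec:empirical}

We now replace the variance parameters by statistics. As in \cite{mr-empirical}, the sample size $n\geq8$ is a multiple of four. All error probabilities lie in $(0,1)$.

\begin{assumption}\label{ass:main}
    The random operators $X_1,\ldots,X_n\in\hsop$ are independent and satisfy, for known constants $c,B>0$,
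    \begin{align*}
        \|X_i\|\leq c\ \text{ and }\ \tr(X_i^2)\leq B\quad\text{a.s.},\qquad \E X_i=\mu,\qquad \E(X_i-\mu)^2=\Sigma.
    \end{align*}
\end{assumption}

This is \cite[Assumption 5.1]{mr-empirical} without the condition that the variance of $(X_i-\mu)^2$ be constant, which is not needed.

\subsection{Auxiliary random variables}

Pair the observations, and then pair the results:
\begin{align*}
    X_i'&:=\tfrac12(X_{2i-1}-X_{2i})^2,\qquad Z_i:=\tr(X_i'), && i\leq n/2,\\
    Z_i'&:=\tfrac12\tr\left((X_{2i-1}'-X_{2i}')^2\right), && i\leq n/4.
\end{align*}
Each of the three sequences has independent terms. The triangle inequalities for $\|\cdot\|$ and $\|\cdot\|_{\HS}$, followed by~\eqref{eq:facts}, give
\begin{align}\label{eq:ranges}
    0\preceq X_i'\preceq2c^2I,\qquad 0\leq Z_i\leq2B,\qquad
    0\leq Z_i'\leq\tfrac12\left(\|X_{2i-1}'\|_{\HS}^2+\|X_{2i}'\|_{\HS}^2\right)\leq4Bc^2.
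\end{align}
Put $t_i:=\E\|X_i'-\Sigma\|_{\HS}^2$. After centering, the cross terms in each square have mean zero, so
\begin{align}\label{eq:means}
    \E X_i'=\Sigma,\qquad \E Z_i=\tr(\Sigma),\qquad \frac4n\sum_{i\leq n/4}\E Z_i'=\frac2n\sum_{i\leq n/2}t_i=:\tau'.
\end{align}

\subsection{The empirical Bennett inequality}

Define
\begin{align*}
    \Sigma_n:=\frac2n\sum_{i\leq n/2}X_i',\qquad
    \Gamma_{\delta}(\tau):=\sqrt{\frac{4\tau\log(2/\delta)}{n}}+\frac{4c^2\log(2/\delta)}{3n}.
\end{align*}
The upper confidence bounds for $\tr(\Sigma)$, $\tau'$, and $\|\Sigma\|$ in \cite[Equations (13)--(15)]{mr-empirical} are, respectively,
\begin{gather*}
    \tau_u(\delta):=U(\mathbf Z;2B,\delta),\qquad \tau_u'(\delta):=U(\mathbf Z';4Bc^2,\delta),\\
    \sigma_u^2(\delta):=\|\Sigma_n\|+\Gamma_{\delta/2}\left(\tau_u'(\delta/2)\right).
\end{gather*}
Given $\delta_2$ and $\delta_3$, they determine the observable tail function
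\begin{align*}
    \Pi(r):=2\widehat\rho\,\exp\left(-\frac{n\sigma_u^2(\delta_3)}{(2c)^2}\,h\left(\frac{2cr}{n\sigma_u^2(\delta_3)}\right)\right),\qquad
    \widehat\rho:=\frac{\tau_u(\delta_2)}{\sigma_u^2(\delta_3)}\vee1.
\end{align*}
Since $\sigma_u^2(\delta_3)>0$, the function $\Pi$ decreases strictly and continuously from $\Pi(0)\geq2$ to zero. Thus $\Pi^{-1}$ is well defined on $(0,1)$. The following result is \cite[Theorem 5.4]{mr-empirical}, and we prove it in Appendix~\ref{proof:bennett}.

\begin{theorem}[Operator-valued empirical Bennett inequality]\label{thm:bennett}
    Under Assumption~\ref{ass:main},
    \begin{align*}
        \Pb\left(\max_{k\leq n}\|S_k-k\mu\|\geq\Pi^{-1}(\delta_1)\right)\leq\delta_1+\delta_2+\delta_3.
    \end{align*}
\end{theorem}

The proof applies Theorem~\ref{thm:oracle} twice. With $\rho=1$, it bounds $\|\Sigma_n-\Sigma\|$. With general $\rho$, it shows that $\Pi$ dominates the true tail function whenever the two upper confidence bounds are correct. We never need to examine how $\Pi$ varies with $\sigma_u^2$.

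\subsection{The empirical Bernstein inequality}

Estimate~\eqref{eq:inversion} turns the implicit threshold into the closed-form radius of \cite[Theorem 5.5]{mr-empirical}; see Appendix~\ref{proof:bernstein}.

\begin{theorem}[Operator-valued empirical Bernstein inequality]\label{thm:bernstein}
    Under Assumption~\ref{ass:main}, let $\delta_1+\delta_2+\delta_3\leq\delta$ and
    \begin{align*}
        R_n(\delta_1,\delta_2,\delta_3):=\sigma_u(\delta_3)\sqrt{\frac2n\log\frac{2\widehat\rho}{\delta_1}}+\frac{2c}{3n}\log\frac{2\widehat\rho}{\delta_1}.
    \end{align*}
    Then $\|S_n/n-\mu\|\leq R_n(\delta_1,\delta_2,\delta_3)$ with probability at least $1-\delta$.
\end{theorem}

Finally, estimating the variance costs nothing to first order. This is \cite[Theorem 5.6]{mr-empirical}, and the short argument in Appendix~\ref{proof:sharp} is essentially the one given there.

\begin{theorem}[Sharpness]\label{thm:sharp}
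    Let $X_1,X_2,\ldots$ satisfy Assumption~\ref{ass:main} with $\Sigma\neq0$. As $n\to\infty$ through multiples of four,
    \begin{align*}
        \sqrt n\,R_n\left(\frac{(n-2)\delta}{n},\frac\delta n,\frac\delta n\right)\xrightarrow{\ a.s.\ }\sqrt{2\|\Sigma\|\log\left(\frac2\delta\,\frac{\tr(\Sigma)}{\|\Sigma\|}\right)}.
    \end{align*}
\end{theorem}

\section{Conclusion}

The intrinsic-dimension empirical Bennett and Bernstein inequalities follow from scalar arguments and one Cauchy--Schwarz estimate on products of independent operators. Because that estimate does not refer to the dimension, matrices and Hilbert--Schmidt operators are handled by the same proof. The estimate uses both independence and boundedness. We do not recover the general master theorems of \cite{mr-oracle,mr-empirical}, which assume only a bound on operator cumulants, and the empirical inequalities do not require them. It would be interesting to find an equally elementary argument for martingale differences.

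\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:product}}\label{proof:product}

Let $\Lb$ be the Hilbert space of square-integrable $\hs$-valued functions of $(Y_1,\ldots,Y_n)$, with inner product $\langle f,g\rangle_{\Lb}=\E\langle f,g\rangle$. It contains $\hs$ as the constant functions. Each $Y_i$ acts on $\Lb$ by $f\mapsto Y_if$, as a self-adjoint operator of norm at most $b$.

Let $P_i$ integrate over $Y_i$ with the other variables held fixed. By independence, the $P_i$ are commuting orthogonal projections on $\Lb$ that fix the constants, and $P_i$ commutes with $Y_j$ for $j\neq i$. Since $P_if$ is independent of $Y_i$,
\begin{align*}
    P_iY_iP_if=(\E Y_i)P_if=0,\qquad
    \|Y_iP_if\|_{\Lb}^2=\langle P_if,(\E Y_i^2)P_if\rangle_{\Lb}\leq v_i\|f\|_{\Lb}^2.
\end{align*}
In particular, $Y_iP_i$ and its adjoint $P_iY_i$ have norm at most $\sqrt{v_i}$.

For each index $i$ that occurs in $Y_{i_1}\cdots Y_{i_p}$, multiply the leftmost $Y_i$ by $P_i$ on the left, and the rightmost $Y_i$ by $P_i$ on the right. Call the resulting factors $T_1,\ldots,T_p$. Each inserted projection commutes with everything between it and the corresponding end of the product, and it fixes every $e_j$. Hence
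\begin{align}\label{eq:insert}
    \E\tr(Y_{i_1}\cdots Y_{i_p})=\sum_j\langle e_j,Y_{i_1}\cdots Y_{i_p}e_j\rangle_{\Lb}=\sum_j\langle e_j,T_1\cdots T_pe_j\rangle_{\Lb}.
\end{align}
The first equality is Fubini's theorem, which applies because $\sum_j|\langle e_j,Y_{i_1}\cdots Y_{i_p}e_j\rangle|$ is at most the integrable variable $b^{p-2}\|Y_{i_1}\|_{\HS}\|Y_{i_p}\|_{\HS}$.

If some $k_i=1$, then one factor is $P_iY_iP_i=0$, and the claim holds. Otherwise, each index $i$ that occurs contributes two factors of norm at most $\sqrt{v_i}$ and $k_i-2$ factors of norm at most $b$. The product of all these bounds is $m:=\prod_im_i(k_i)$. Leaving out the end factors $T_1=P_{i_1}Y_{i_1}$ and $T_p=Y_{i_p}P_{i_p}$, we get
\begin{align*}
    \|T_2\cdots T_{p-1}\|\leq\frac{m}{\sqrt{v_{i_1}v_{i_p}}},
\end{align*}
where the empty product for $p=2$ is the identity. Now $T_1^*e_j=Y_{i_1}e_j$ and $T_pe_j=Y_{i_p}e_j$, while $\sum_j\|Y_ie_j\|_{\Lb}^2=\E\tr(Y_i^2)\leq\rho v_i$. Applying Cauchy--Schwarz to~\eqref{eq:insert}, first in $\Lb$ and then in $j$, gives
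\begin{align*}
    \left|\E\tr(Y_{i_1}\cdots Y_{i_p})\right|\leq\frac{m}{\sqrt{v_{i_1}v_{i_p}}}\sum_j\|Y_{i_1}e_j\|_{\Lb}\|Y_{i_p}e_j\|_{\Lb}\leq\rho m.
\end{align*}
\qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{proof:oracle}

Write $W_k:=Y_1+\cdots+Y_k$. Fix $\theta\geq0$ and put $\psi:=(e^{\theta b}-1-\theta b)/b^2$, so that $\sum_{k\geq0}m_i(k)\theta^k/k!=1+v_i\psi$. The expansion of $W_n^p$ contains $p!/(k_1!\cdots k_n!)$ products with multiplicities $k_1,\ldots,k_n$. For even $p\geq2$, Lemma~\ref{lem:product} therefore gives
\begin{align*}
    \frac{\theta^p}{p!}\,\E\|W_n\|^p\leq\frac{\theta^p}{p!}\,\E\tr(W_n^p)\leq\rho\sum_{k_1+\cdots+k_n=p}\ \prod_{i=1}^n\frac{m_i(k_i)\theta^{k_i}}{k_i!}.
\end{align*}
The right-hand side equals $\rho\geq1$ for $p=0$ and is nonnegative for odd $p$. Summing over $p$, we obtain
\begin{align*}
    \E\cosh(\theta\|W_n\|)\leq\rho\prod_{i=1}^n(1+v_i\psi)\leq\rho\,e^{v\psi}.
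\end{align*}
The map $A\mapsto\cosh(\theta\|A\|)$ is continuous and convex, and $(W_k)$ is a martingale. By Jensen's inequality, $\cosh(\theta\|W_k\|)$ is a bounded nonnegative submartingale. Doob's maximal inequality yields
\begin{align*}
    \Pb\left(\max_{k\leq n}\|W_k\|\geq r\right)\leq\frac{\E\cosh(\theta\|W_n\|)}{\cosh(\theta r)}\leq2\rho\,e^{v\psi-\theta r}.
\end{align*}
For $\theta=b^{-1}\log(1+br/v)$, the exponent equals $-H_{v,b}(r)$. \qed

\subsection{Proof of Theorem~\ref{thm:bennett}}\label{proof:bennett}

We first control the variance. Apply Theorem~\ref{thm:oracle} to the $n/2$ operators $X_i'-\Sigma$, with $b=2c^2$, $v_i=t_i$, and $\rho=1$. Assumption~\ref{ass:oracle} holds by~\eqref{eq:facts}, \eqref{eq:ranges}, and~\eqref{eq:means}, once we discard the terms with $t_i=0$, which vanish almost surely. Here $v=n\tau'/2$, so~\eqref{eq:inversion} with $L=\log(2/\eta)$ gives
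\begin{align}\label{eq:variance}
    \Pb\left(\|\Sigma_n-\Sigma\|\geq\Gamma_\eta(\tau')\right)\leq\eta,\qquad\eta\in(0,1).
\end{align}
If every term is discarded, then $\Sigma_n=\Sigma$ and~\eqref{eq:variance} is trivial. By Theorem~\ref{thm:mp}, with~\eqref{eq:ranges} and~\eqref{eq:means}, and by~\eqref{eq:variance}, the inequalities
\begin{align*}
    \tr(\Sigma)\leq\tau_u(\delta_2),\qquad \tau'\leq\tau_u'(\delta_3/2),\qquad \|\Sigma\|\leq\|\Sigma_n\|+\Gamma_{\delta_3/2}(\tau')
\end{align*}
fail with probabilities at most $\delta_2$, $\delta_3/2$, and $\delta_3/2$. Since $\Gamma_{\delta_3/2}$ is increasing, the event
\begin{align*}
    E:=\left\{\tr(\Sigma)\leq\tau_u(\delta_2),\ \|\Sigma\|\leq\sigma_u^2(\delta_3)\right\}
\end{align*}
satisfies $\Pb(E^c)\leq\delta_2+\delta_3$.

Next, let $M:=\max_{k\leq n}\|S_k-k\mu\|$ and $G(r):=\Pb(M\geq r)$. Take any numbers $\tau\geq\tr(\Sigma)$ and $s\geq\|\Sigma\|$ with $s>0$. Theorem~\ref{thm:oracle}, applied to $X_i-\mu$ with $b=2c$, $v_i=s$, and $\rho=(\tau/s)\vee1$, gives
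\begin{align*}
    G(r)\leq2\left(\frac\tau s\vee1\right)\exp\left(-H_{ns,2c}(r)\right)\qquad\text{for all }r\geq0.
\end{align*}
This is a deterministic inequality, valid for every such pair $(\tau,s)$. On $E$, the observed values of $\tau_u(\delta_2)$ and $\sigma_u^2(\delta_3)$ form such a pair, so $G\leq\Pi$ on all of $[0,\infty)$. Consequently,
\begin{align*}
    \{M\geq\Pi^{-1}(\delta_1)\}=\{\Pi(M)\leq\delta_1\}\subseteq\{G(M)\leq\delta_1\}\cup E^c.
\end{align*}
The half-line $\{r:G(r)\leq\delta_1\}$ is an increasing union of intervals $[r_\ell,\infty)$ with $G(r_\ell)\leq\delta_1$. Hence $\Pb(G(M)\leq\delta_1)=\lim_\ell G(r_\ell)\leq\delta_1$, and a union bound finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:bernstein}}\label{proof:bernstein}

Use~\eqref{eq:inversion} with $v=n\sigma_u^2(\delta_3)$, $b=2c$, and $L=\log(2\widehat\rho/\delta_1)$. It gives $\Pi(nR_n)\leq\delta_1$, that is, $nR_n\geq\Pi^{-1}(\delta_1)$. Now apply Theorem~\ref{thm:bennett}. \qed

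\subsection{Proof of Theorem~\ref{thm:sharp}}\label{proof:sharp}

By~\eqref{eq:ranges}, the sample means and standard deviations of $\mathbf Z$ and $\mathbf Z'$ are bounded uniformly in $n$. The definitions then give $\tau_u'(\delta/(2n))=O(1)$ and
\begin{align*}
    \tau_u(\delta/n)=\tr(\Sigma_n)+O\left(\sqrt{\frac{\log n}{n}}\right),\qquad
    \sigma_u^2(\delta/n)=\|\Sigma_n\|+O\left(\sqrt{\frac{\log n}{n}}\right),
\end{align*}
with deterministic constants. The strong law for the independent, uniformly bounded scalars $Z_i$ gives $\tr(\Sigma_n)\to\tr(\Sigma)$ almost surely. Since $\tau'\leq4Bc^2$, inequality~\eqref{eq:variance} with $\eta=n^{-2}$ and the Borel--Cantelli lemma give $\|\Sigma_n-\Sigma\|\to0$ almost surely. Thus $\sigma_u^2(\delta/n)\to\|\Sigma\|>0$ and $\widehat\rho\to\tr(\Sigma)/\|\Sigma\|$. As $(n-2)\delta/n\to\delta$, the first term of $\sqrt nR_n$ has the stated limit and the second tends to zero. \qed

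\section{Auxiliary results}\label{app:auxiliary}

This appendix proves the two known scalar results quoted in the background section. A reader who accepts them may skip it.

\subsection{Proof of inequality~\eqref{eq:inversion}}

We follow the standard calculation \cite[Chapter 2]{blm}. With $x:=b\sqrt{2L/v}$, the claim reads $h(x+x^2/6)\geq x^2/2$. Put $t:=x/(1+x/3)<3$. Since $k!\geq2\cdot3^{k-2}$ for $k\geq2$, we have $e^t-1-t\leq t^2/(2(1-t/3))=tx/2$. As $h(u)=\sup_{s\geq0}\{su-(e^s-1-s)\}$,
\begin{align*}
    h\left(x+\frac{x^2}{6}\right)\geq t\left(x+\frac{x^2}{6}\right)-\frac{tx}{2}=\frac{x^2}{2}.
\end{align*}
\qed

\subsection{Proof of Theorem~\ref{thm:mp}}

As in \cite{mp}, we combine Bennett's inequality with a lower tail bound for the sample variance. That bound is derived in \cite{mp} from a concentration theorem for self-bounding functions. We use instead Hoeffding's averaging over permutations \cite{hoeffding} (see also \cite{peel}) and the cycle case of Finner's inequality \cite{finner}, which is repeated Cauchy--Schwarz.

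Rescale so that $a=1$, and put $L:=\log(2/\delta)$, $\varsigma:=\varsigma(\mathbf Z)$, and $w:=N^{-1}\sum_i\Var Z_i$. The case $w=0$ is trivial. The scalar Bennett inequality \cite[Theorem 2.9]{blm} states that $\Pb(\sum_i(\E Z_i-Z_i)\geq r)\leq\exp(-H_{Nw,1}(r))$. By~\eqref{eq:inversion}, with probability at least $1-\delta/2$,
\begin{align*}
    \frac1N\sum_{i=1}^N(\E Z_i-Z_i)\leq\sqrt{\frac{2wL}{N}}+\frac{L}{3N}.
\end{align*}
Since $\sqrt2+1/3<7/3$, it suffices to prove $\Pb(\varsigma<s)\leq\delta/2$ for $s:=\sqrt w-\sqrt{L/N}$. We may assume $s>0$.

Read indices modulo $N$. For bounded nonnegative variables $F_i=f_i(Z_i,Z_{i+1})$, we have $\E\prod_iF_i\leq\prod_i(\E F_i^2)^{1/2}$. For $N=2$, this is Cauchy--Schwarz. For $N>2$, integrating over $Z_N$ merges $F_{N-1}F_N$ into one function of $(Z_{N-1},Z_1)$. Its second moment is at most $\E F_{N-1}^2\,\E F_N^2$, by Cauchy--Schwarz and independence, so induction applies.

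Let $D_i:=(Z_i-Z_{i+1})^2\in[0,1]$ and $\lambda>0$. Convexity gives $\E e^{-\lambda D_i}\leq1-(1-e^{-\lambda})\E D_i\leq\exp(-\frac{\lambda}{1+\lambda}\E D_i)$, and independence gives $\sum_i\E D_i\geq2Nw$. Therefore
\begin{align*}
    \E\exp\left(-\frac\lambda2\sum_{i=1}^ND_i\right)\leq\prod_{i=1}^N\left(\E e^{-\lambda D_i}\right)^{1/2}\leq\exp\left(-\frac{\lambda Nw}{1+\lambda}\right).
\end{align*}
This holds for every ordering of the $Z_i$, and the average of $\frac12\sum_iD_i$ over all orderings is $N\varsigma^2$. By Jensen's inequality, $\E e^{-\lambda N\varsigma^2}$ obeys the same bound. Markov's inequality with $\lambda=\sqrt w/s-1$ now gives
\begin{align*}
    \Pb(\varsigma<s)\leq\exp\left(\lambda Ns^2-\frac{\lambda Nw}{1+\lambda}\right)=e^{-N(\sqrt w-s)^2}=\frac\delta2.
\end{align*}
\qed

\end{document}
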